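# ConjLevel: near-optimal composite convex optimization via the Hessian at the solution

Claude

*Autonomous unpublished manuscript*

## Abstract

For a quadratic loss, NysADMM pays for the effective dimension of the Hessian as a single additive term. For a loss such as the logistic loss, the Hessian moves. This paper asks which Hessian must then be paid for, and whether the payment stays additive. We show that only the Hessian at the solution matters, and that its cost is additive. Up to logarithmic factors, logistic regression with any convex regularizer takes as many matrix-vector products as conjugate gradients needs for that one Hessian, plus $(MR)^{2/3}$. Here $M$ bounds the norms of the data points and $R$ bounds the norm of the solution. Accelerated Newton methods instead multiply $(MR)^{2/3}$ by the cost of a linear solve. Our algorithm, ConjLevel, is deterministic, and its adaptive version needs neither $M$ nor any spectral information. We also prove that both terms are necessary, even for randomized algorithms.

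## 1 Introduction

We study the problem

$$
\text{minimize}_{x\in\mathbb R^d}\quad F(x)=f(x)+r(x),\qquad f(x)=\sum_{i=1}^n\ell_i(a_i^Tx), \tag{1}
$$

where $a_1^T,\dots,a_n^T$ are the rows of a data matrix $A$. The regularizer $r$ is closed and convex, and it may be nonsmooth. Each loss $\ell_i:\mathbb R\to\mathbb R$ is convex and $C^3$, and for some $\theta\ge0$,

$$
|\ell_i'''|\le\theta\,\ell_i''.\qquad\text{We set } M=\theta\max_i\|a_i\|. \tag{2}
$$

Least squares has $\theta=0$. The logistic, exponential and Poisson losses have $\theta=1$. We assume that $r(0)$ is finite and that (1) has a solution $x_\star$ whose norm is at most a known number $R$.

Zhao, Frangella and Udell (2022) solve such problems with NysADMM, which combines ADMM with a Nyström preconditioner. They measure its cost in matrix-vector products (matvecs). For a quadratic loss their bound is a sum: one term of the order of the effective dimension of the Hessian, spent on a sketch, and a small cost for each iteration.

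For logistic regression, the Hessian $H(x)=\nabla^2f(x)$ changes at every iteration. Over the ball of radius $R$, its eigenvalues can change by a factor exponential in $MR$. The pseudocode of NysADMM still sketches only once, while later experiments rebuild the sketch every 20 iterations (Frangella et al., 2023). This raises a question.

> When the Hessian moves, whose effective dimension has to be paid for? Can this cost still be added to the iteration count, or must it multiply it?

To state the answer, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H_\star=H(x_\star)$, padded with zeros, and define

$$
Q(\epsilon)=\min\{s\in\{1,2,\dots\}:\ \lambda_sR^2\le\epsilon s^2\}. \tag{3}
$$

Up to a constant, $Q(\epsilon)$ is the classical iteration bound for conjugate gradients on a quadratic with Hessian $H_\star$. We show that the number of matvecs needed to solve (1) to accuracy $\epsilon$ is, up to logarithmic factors,

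$$
Q(\epsilon)+(MR)^{2/3}. \tag{4}
$$

The spectrum of $A^TA$ does not appear, and neither does the spectrum of any Hessian met on the way to the solution.

### 1.1 Contributions

1. We give a deterministic algorithm that attains (4) for every convex regularizer (Theorem 4.4). It finds its own rank by doubling and certifies the accuracy of its output.
2. We prove that no randomized algorithm can improve either term of (4) by more than logarithmic factors (Theorem 5.1). The lower bound for the first term holds for every spectral profile.
3. We bound the drift of the Hessian by the optimality gap (Theorem 4.1). As a consequence, one Nyström preconditioner, with rank set by $H_\star$, serves a whole sublevel set (Corollary 4.2).

Our bounds count products with $A$ and $A^T$ and nothing else. The algorithm is a subspace method, not a variant of ADMM. It solves auxiliary convex problems that need no access to $A$, and we assume that these are solved exactly. We make no claim about running time.

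### 1.2 Related work

For quadratics, the effect of outlying eigenvalues on conjugate gradients is classical (Axelsson and Lindskog, 1986). Nyström preconditioning (Frangella, Tropp and Udell, 2021) and NysADMM remove these eigenvalues with a sketch. Liu et al. (2023) give spectrum-adaptive upper and lower bounds for quadratics. Their extension to nonquadratic functions uses a supremum of the spectrum over all $x$, and this quantity enters the bound as a factor. Lacotte, Wang and Pilanci (2021) draw a new sketch at each Newton step, with size set by the effective dimensions along the path. Doikov, Chayti and Jaggi (2023) reuse each Hessian for a fixed number of steps.

Condition (2) is due to Bach (2010). Under it, Marteau-Ferey, Bach and Rudi (2019) solve ridge-regularized problems with $\tilde O(MR)$ approximate Newton steps. Carmon et al. (2020) need $\tilde O((MR)^{2/3})$ linear solves, and Doikov (2023) treats composite objectives. The linear system changes from step to step in these methods, so their matvec bounds are products (Table 1).

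The closest work is that of Karmarkar, O'Carroll and Sidford (2025, 2026a, 2026b). They solve matrix games to accuracy $\nu$, and in particular find a separator for data with margin $\nu$, in $\tilde O(\nu^{-2/3})$ matvecs. We borrow two ideas from them. One is to charge unproductive matvecs to the Frobenius norm of a reweighted data matrix. The other is to control the movement of that matrix on several time scales at once. Their bounds concern bilinear games and do not adapt to the spectrum. Ours contains their bound for linear separation as a special case (Section 3.3), but does not cover zero-sum games.

Minimizing over a growing subspace is an old idea (Narkiss and Zibulevsky, 2005; Drori and Taylor, 2020). Our trial step follows the level methods of Lemaréchal, Nemirovskii and Nesterov (1995).

Matvec lower bounds for linear systems are due to Nemirovsky (1992), Braverman et al. (2020), and Dereziński, Epperly and Meyer (2026). Kornowski and Shamir (2024) prove that deterministic algorithms need $\tilde\Omega(\nu^{-2/3})$ matvecs for linear separation, and they leave randomized algorithms to future work. Our proof covers that case. Like Braverman et al., we use the fact that the unexplored block of a random matrix keeps its distribution.

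### 1.3 Organization of the paper

Section 2 describes the algorithm and Section 3 gives applications. Section 4 states the upper bounds and Section 5 the lower bounds. Section 6 concludes. All proofs are in Appendix A.

### 1.4 Notation and preliminaries

We add the indicator of the ball $\{\|x\|\le R\}$ to $r$, so that $F$ attains its minimum on every subspace. We write $F_\star=F(x_\star)$ and call $x$ an *$\epsilon$-solution* if $F(x)-F_\star\le\epsilon$. A matvec is one product with $A$ or $A^T$. The losses and the regularizer are known to the algorithm.

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The $j$th largest singular value is $\sigma_j$, taken to be zero beyond the rank. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. We define

$$
B(x)=\operatorname{diag}\big(\ell_i''(a_i^Tx)\big)^{1/2}A,\qquad
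D(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y),
$$

so that $H(x)=B(x)^TB(x)$. The effective dimension at $x$ is $d_{\rm eff}(x,\rho)=\operatorname{tr}\big(H(x)(H(x)+\rho I)^{-1}\big)$. We abbreviate

$$
d_{\rm eff}(\rho)=d_{\rm eff}(x_\star,\rho),\qquad S=1+\big(MR\log(2+MR)\big)^{2/3}.
$$

## 2 Algorithm

### 2.1 Subspace models

Once $A$ has been applied to a basis of a subspace, $f$ is known on that subspace. At step $k$ we hold such a subspace $V_k$ and a minimizer $x_k$ of $F$ on it. Let $W_k=V_k+\operatorname{span}\{\nabla f(x_k)\}$, and let $\Pi_k$ be the orthogonal projector onto $W_k$. We use the model

$$
\hat F_k(z)=f(\Pi_kz)+r(z).
$$

It agrees with $F$ on $W_k$ and keeps the regularizer exact everywhere. Evaluating it needs no further matvecs.

### 2.2 The level step

Fix a target decrease $\delta>0$. If no point of $W_k$ achieves it, we leave $W_k$ by as little as the model allows. That is, we find $\mu_k\ge0$ and $z_k$ such that

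$$
\begin{gathered}
z_k\in\operatorname{argmin}_z\ \hat F_k(z)+\tfrac{\mu_k}{2}\|(I-\Pi_k)z\|^2,\\
\hat F_k(z_k)\ge F(x_k)-\delta,\quad\text{with equality if }\mu_k>0.
\end{gathered}\tag{5}
$$

Lemma A.3 shows that such a pair exists. We then set

$$
u_k=\Pi_kz_k,\qquad v_k=z_k-u_k,\qquad p_k=(I-\Pi_k)\nabla f(u_k),\qquad g_k=p_k-\mu_kv_k. \tag{6}
$$

The vector $g_k$ is the slope of an affine lower bound on $F$. We add $v_k$ and $p_k$ to the subspace, so the slopes from different steps are orthogonal. Their lower bounds then combine into a bound on the optimality gap,

$$
\Gamma=\delta+R\Big(\sum_k\|g_k\|^{-2}\Big)^{-1/2}. \tag{7}
$$

The sum runs over the steps at which (5) is solved. If some $g_k=0$, we set $\Gamma=\delta$.

### 2.3 ConjLevel

The last ingredient is a sketch of one frozen Hessian, whose test vectors are $v_k$ and $p_k$. It makes the directions from different steps conjugate as well as orthogonal.

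> **Algorithm 1: ConjLevel**
>
> **Input:** point $y$, positive bound $\gamma\ge F(y)-F_\star$, rank $s$.
>
> Set $\delta=\gamma/(4s)$, $K=12s$ and $V_1=\operatorname{span}\{y\}$.
>
> **For** $k=1,\dots,K$:
> 1. Let $x_k$ minimize $F$ on $V_k$, and set $W_k=V_k+\operatorname{span}\{\nabla f(x_k)\}$.
> 2. If $\min_{W_k}F\le F(x_k)-\delta$, set $E_k=\{0\}$. Otherwise compute (5) and (6), and set $E_k=\operatorname{span}\{v_k,p_k\}$.
> 3. Set $V_{k+1}=W_k+E_k+H(y)E_k$.
>
> **Output:** a minimizer $x_{K+1}$ of $F$ on $V_{K+1}$, and $\Gamma$ from (7).

Each step applies $A$ to at most five new vectors. It applies $A^T$ at most four times, for two gradients and two Hessian products. Including the product $Ay$, a run costs at most $109s$ matvecs. The subspace has dimension at most $60s+1$.

### 2.4 AdaConjLevel

The right rank depends on $H_\star$, which is unknown until the problem is solved. Following the doubling strategy of AdaNysADMM, we increase the rank until a test is passed. Our test is the certificate (7).

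> **Algorithm 2: AdaConjLevel**
>
> **Input:** bound $\gamma_0\ge F(0)-F_\star$, tolerance $\epsilon\in(0,\gamma_0)$.
>
> Set $y=0$, $\gamma=\gamma_0$ and $s=1$.
>
> **While** $\gamma>\epsilon$:
> 1. Set $(y,\Gamma)\leftarrow\text{ConjLevel}(y,\gamma,s)$.
> 2. If $\Gamma\le\gamma/2$, halve $\gamma$. Otherwise double $s$.
>
> **Output:** $y$.

Throughout, $J=\lceil\log_2(\gamma_0/\epsilon)\rceil$ is the number of halvings.

**Table 1.** Matvecs for logistic regression with penalty $\frac\rho2\|x\|^2$, up to logarithmic factors, when $MR\ge1$. The Newton systems are solved by Nyström-preconditioned conjugate gradients, and $d_{\max}\ge1$ bounds $d_{\rm eff}(x,\rho)$ over all points visited.

| Method | Matvecs |
|---|---|
| Accelerated gradient | $1+\lVert A\rVert/\sqrt\rho$ |
| Newton path following (Marteau-Ferey et al., 2019) | $MR\cdot d_{\max}$ |
| Ball acceleration (Carmon et al., 2020) | $(MR)^{2/3}\cdot d_{\max}$ |
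| AdaConjLevel | $(MR)^{2/3}+d_{\rm eff}(\rho)$ |

## 3 Applications

The bounds in this section follow from Corollary 4.5.

### 3.1 Elastic net

Take the penalty $\tau\|x\|_1+\frac\rho2\|x\|^2$ with any loss that satisfies (2). An $\epsilon$-solution costs

$$
O\big(J\,(d_{\rm eff}(\rho)+S)\big)
$$

matvecs, whatever the condition number. This includes Poisson regression, whose loss has no global curvature bound.

### 3.2 Regularized logistic regression

Absorb the labels into the rows, so that $\ell_i(t)=\log(1+e^t)$. Let $r\ge0$ with $r(0)=0$, as for the $\ell_1$ penalty. We may take $\gamma_0=n\log2$. Since $\ell_i''\le\ell_i$, we have

$$
\operatorname{tr}H_\star\le M^2F_\star,\qquad\text{and so}\qquad\lambda_j\le M^2F_\star/j. \tag{8}
$$

With no assumption on the spectrum, an $\epsilon$-solution therefore costs

$$
O\big((M^2R^2F_\star/\epsilon)^{1/3}+JS\big) \tag{9}
$$

matvecs. The global bound $H(x)\preceq A^TA/4$ would put $n/4$ in place of $F_\star$. Points that $x_\star$ classifies with confidence contribute almost nothing to $H_\star$, however much they contribute to $A^TA$.

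### 3.3 Linear separation

Suppose that $\|a_i\|\le1$, and that some unit vector $w$ has $a_i^Tw\le-\nu$ for all $i$. Apply (9) with no penalty, $R=\nu^{-1}\log(4n)$ and $\epsilon=1/4$. Then $F_\star\le1/4$, so an $\epsilon$-solution has loss less than $\log2$ and separates the data. The cost is $\tilde O(\nu^{-2/3})$, which recovers the bound of Karmarkar et al. (2026a) for this task.

## 4 Convergence analysis

The usual consequence of (2) compares $H(x)$ with $H(y)$ up to a factor $e^{M\|x-y\|}$. We use an additive comparison in which the distance $\|x-y\|$ does not appear.

**Theorem 4.1.** *For all $x,y\in\mathbb R^d$,*

$$
\|B(x)-B(y)\|_F^2\le2M^2D(x,y).
$$

*In particular, $\|B(x)-B(x_\star)\|_F^2\le2M^2\,(F(x)-F_\star)$.*

For the exponential loss this is, up to a constant, the classical bound of squared Hellinger distance by relative entropy. Because it holds in the Frobenius norm, it limits the number of directions in which the Hessian can be far from $H_\star$. A first consequence concerns the preconditioner of NysADMM.

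**Corollary 4.2.** *Let $M,\rho>0$, and let $x$ and $y$ be $\rho/(8M^2)$-solutions. Then*

$$
H(y)+\rho I\preceq3\,(H(x)+\rho I),\qquad \sqrt{d_{\rm eff}(x,\rho)}\le\sqrt{d_{\rm eff}(\rho)}+\tfrac12 .
$$

So a preconditioner that gives condition number $\kappa$ at one point of this sublevel set gives at most $9\kappa$ at all of them. The effective dimension that determines its rank is essentially that of $H_\star$.

Far from the optimum, the drift is larger and has to be amortized. The next result does this for one run of Algorithm 1.

**Theorem 4.3.** *The output of Algorithm 1 satisfies $F(x_{K+1})\le F(y)$ and*

$$
F(x_{K+1})-F_\star\le\Gamma\le\frac{\gamma}{4s}+\frac{3R\sqrt{\gamma\lambda_s}}{s}+\frac{6MR\log_2(24s)}{s^{3/2}}\,\gamma . \tag{10}
$$

*The same holds if $R$ is replaced, in both (7) and (10), by any upper bound on the distance from $x_\star$ to $\operatorname{span}\{y\}$.*

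The algorithm sketches $H(y)$, but the eigenvalue in (10) belongs to $H_\star$. The spectrum and the constant $M$ appear in separate terms, and this gives our main result.

**Theorem 4.4.** *Algorithm 2 returns an $\epsilon$-solution of (1) after*

$$
O\Big(\sum_{i=0}^{J-1}Q(2^i\epsilon)+JS\Big)
$$

*matvecs. In particular, it uses $O\big(J\,[\,Q(\epsilon)+(MR\log(2+MR))^{2/3}\,]\big)$ matvecs.*

The bound can be restated in terms of the effective dimension.

**Corollary 4.5.** *The number of matvecs used by Algorithm 2 obeys the following bounds.*

1. *For every $\rho>0$, it is*
$$
O\Big(\min\big\{J\,d_{\rm eff}(\rho),\ \log\det(I+H_\star/\rho)\big\}+R\sqrt{\rho/\epsilon}+JS\Big).
$$
2. *If $\lambda_j\le\Lambda j^{-\alpha}$ for all $j$, with $\alpha\ge0$, it is $O\big((2+\alpha)(\Lambda R^2/\epsilon)^{1/(2+\alpha)}+JS\big)$.*
3. *If $r$ is $\rho$-strongly convex and $R$ is replaced in (7) by $\min\{R,\sqrt{2\gamma/\rho}\}$, it is $O\big(J(d_{\rm eff}(\rho)+S)\big)$.*

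Item 1 has the shape of the NysADMM bound for quadratics, a sketching term plus an iteration term, with $JS$ added. In item 2 the spectral term carries no logarithm.

## 5 Lower bounds

We say that an algorithm, possibly randomized, *solves* a class of problems with $T$ matvecs if the following holds. On each problem in the class, it uses at most $T$ matvecs and returns an $\epsilon$-solution with probability at least $1/2$. The dimensions $n$ and $d$ are unrestricted. In this section $r$ is the indicator of the ball of radius $R$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold for all $R,\epsilon>0$.*

1. *Let $\bar\lambda_1\ge\bar\lambda_2\ge\dots\ge0$, let $\bar Q$ be the value of (3) for this sequence, and suppose $\bar Q\ge C$. Consider least-squares problems with $\lambda_j\le\bar\lambda_j$ for all $j$ and $F(0)-F_\star\le C\bar Q\epsilon$. Solving this class requires $T\ge c\,\bar Q$.*
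2. *Suppose $MR\ge C$. Consider logistic regression problems with $\ell_i(t)=4\epsilon\log(1+e^t)$, $\|a_i\|\le M$, $Q(\epsilon)=1$ and $F(0)-F_\star\le MR\,\epsilon$. Solving this class requires $T\ge c\,\big(MR/\log(MR)\big)^{2/3}$.*

In both classes $J$ is logarithmic. Theorems 4.4 and 5.1 therefore settle the worst-case cost over problems with $Q(\epsilon)\le q$, parameters $M$ and $R$, and initial gap at most $C(q+MR)\epsilon$. It is $q+(MR)^{2/3}$, up to a factor polylogarithmic in $q+MR$.

The proof of item 2 also shows that randomized algorithms need $\Omega(\nu^{-2/3})$ matvecs to separate data with margin $\nu$, with no logarithmic loss.

## 6 Conclusion

The additive cost of sketching in NysADMM has a counterpart for every loss that satisfies (2). The spectrum to be paid for is that of the Hessian at the solution. The movement of the Hessian adds $\tilde O((MR)^{2/3})$ matvecs, and this addition cannot be avoided.

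Two questions remain open. We do not know whether $\sum_iQ(2^i\epsilon)$ can be replaced by $Q(\epsilon)$ for every spectrum. We also do not know whether a method with iterations as cheap as those of ADMM can attain (4).

## A Proofs of main results

### A.1 Preliminaries

We first record three consequences of (2).

**Lemma A.1.** *Let $x,y\in\mathbb R^d$ and $D=D(x,y)$.*

1. $\|B(x)-B(y)\|_F\le M\sqrt{2D}$.
2. *For every unit vector $q$,* $\ |q^T(\nabla f(x)-\nabla f(y))|\le\sqrt{2D}\,\|B(x)q\|+2MD$.
3. *If $M\|x-y\|\le1$, then $D\le\|B(y)(x-y)\|^2$.*

*Proof.* Fix $i$, and put $t_1=a_i^Tx$ and $t_0=a_i^Ty$. Define

$$
D_i=\int_{t_0}^{t_1}\big(\ell_i'(t)-\ell_i'(t_0)\big)\,dt,\qquad \Delta_i=|\ell_i'(t_1)-\ell_i'(t_0)|,
$$

so that $D=\sum_iD_i$. Let $w_-$ and $w_+$ be the minimum and maximum of $\ell_i''$ between $t_0$ and $t_1$. Integrating (2) gives $w_+\le w_-+\theta\Delta_i$. Hence

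$$
\tfrac12\Delta_i^2=\int_{t_0}^{t_1}\big(\ell_i'(t)-\ell_i'(t_0)\big)\ell_i''(t)\,dt\le w_+D_i\le(w_-+\theta\Delta_i)D_i .
$$

Solving this quadratic inequality gives

$$
\Delta_i\le\sqrt{2D_iw_-}+2\theta D_i. \tag{11}
$$

It follows that $w_+\le w_-+\theta\sqrt{2D_iw_-}+2\theta^2D_i\le(\sqrt{w_-}+\theta\sqrt{2D_i})^2$. So row $i$ of $B(x)-B(y)$ has squared norm at most $2M^2D_i$. Summing over $i$ proves item 1.

For item 2, bound the left side by $\sum_i\Delta_i|a_i^Tq|$. Then apply (11) with $w_-\le\ell_i''(t_1)$, followed by the Cauchy–Schwarz inequality.

For item 3, we have $\theta|t_1-t_0|\le1$, so (2) gives $\ell_i''(t_0+\tau(t_1-t_0))\le e^\tau\ell_i''(t_0)$ for $\tau\in[0,1]$. The claim follows from Taylor's formula and $\int_0^1(1-\tau)e^\tau d\tau=e-2<1$. ∎

**Lemma A.2.** *If $x$ minimizes $F$ on a subspace $V$, then $D(y,x)\le F(y)-F(x)$ for all $y\in V$.*

*Proof.* We may assume $r(y)<\infty$. For $\tau\in(0,1]$, convexity of $r$ gives

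$$
0\le F(x+\tau(y-x))-F(x)\le f(x+\tau(y-x))-f(x)+\tau\,(r(y)-r(x)).
$$

Divide by $\tau$ and let $\tau\to0$. This gives $\nabla f(x)^T(y-x)+r(y)-r(x)\ge0$, which is the claim. ∎

**Lemma A.3.** *If $\min_{W_k}F>F(x_k)-\delta$, then (5) has a solution.*

*Proof.* If $\min\hat F_k\ge F(x_k)-\delta$, take $\mu_k=0$ and let $z_k$ minimize $\hat F_k$.

Otherwise, let $z_k$ minimize $\frac12\|(I-\Pi_k)z\|^2$ over $z\in\operatorname{dom}r$ subject to $\hat F_k(z)\le F(x_k)-\delta$. The feasible set is compact and Slater's condition holds, so a minimizer and a Lagrange multiplier $\eta\ge0$ exist. No point of $W_k$ is feasible, so the optimal value is positive. The point $x_k\in\operatorname{dom}r$ has objective value zero, so $\eta>0$. The constraint is therefore tight, and we take $\mu_k=1/\eta$. ∎

The next lemma is the dyadic argument behind the Rademacher–Menshov inequality.

**Lemma A.4.** *Let $B_0,\dots,B_K$ be matrices and $\phi_0,\dots,\phi_K$ numbers with $\|B_j-B_k\|_F^2\le\phi_j-\phi_k$ whenever $j\le k$. Let $P_1,\dots,P_K$ be orthogonal projectors onto mutually orthogonal subspaces, and let $L=\lfloor\log_2K\rfloor+1$. Then*

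$$
\sum_{k=1}^K\|(B_k-B_0)P_k\|_F^2\le L^2(\phi_0-\phi_K).
$$

*Proof.* Let $k(j)=2^j\lfloor k/2^j\rfloor$ and $X_{jk}=B_{k(j)}-B_{k(j+1)}$. Then $B_k-B_0=\sum_{j=0}^{L-1}X_{jk}$. By the Cauchy–Schwarz inequality, the sum to be bounded is at most $L\sum_j\sum_k\|X_{jk}P_k\|_F^2$.

Fix $j$. Each nonzero $X_{jk}$ equals $Y_i=B_{(2i+1)2^j}-B_{2i\cdot2^j}$, where $i=\lfloor k/2^{j+1}\rfloor$ and $(2i+1)2^j\le K$. By Bessel's inequality, the indices $k$ that share a value of $i$ contribute at most $\|Y_i\|_F^2\le\phi_{2i\cdot2^j}-\phi_{(2i+1)2^j}$ in total. These index intervals are disjoint and $\phi$ is nonincreasing, so $\sum_k\|X_{jk}P_k\|_F^2\le\phi_0-\phi_K$. Summing over $j$ completes the proof. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Theorem 4.1 follows from item 1 of Lemma A.1 and from Lemma A.2 with $V=\mathbb R^d$.

For the corollary, Theorem 4.1 shows that $B(x)$ and $B(y)$ are both within $\sqrt\rho/2$ of $B(x_\star)$ in the Frobenius norm. Hence $\|B(y)w\|^2\le2\|B(x)w\|^2+2\rho\|w\|^2$ for all $w$, which gives the first claim.

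For the second claim, solving a least-squares problem in $X\in\mathbb R^{d\times d}$ shows that

$$
d_{\rm eff}(x,\rho)=\min_X\ \|X\|_F^2+\rho^{-1}\|B(x)(I-X)\|_F^2,
$$

with minimizer $H(x)(H(x)+\rho I)^{-1}$. Insert the minimizer for $x_\star$, which satisfies $\|I-X\|\le1$. The triangle inequality gives

$$
\sqrt{d_{\rm eff}(x,\rho)}\le\sqrt{d_{\rm eff}(\rho)}+\rho^{-1/2}\|B(x)-B(x_\star)\|_F\le\sqrt{d_{\rm eff}(\rho)}+\tfrac12 .\qquad∎
$$

### A.3 Proof of Theorem 4.3

Let $P_k$ be the orthogonal projector onto $E_k$, and define

$$
\beta_k=\|B(x_k)P_k\|+M\sqrt{2\delta}.
$$

Call step $k$ *null* if $F(x_{k+1})>F(x_k)-\delta/2$. Since $W_k\subseteq V_{k+1}$, the algorithm solves (5) at every null step. We first show that a null step gives a lower bound with a small slope.

**Lemma A.5.** *At every step where (5) is solved,*

$$
F(x_k)-F_\star-\delta\le-g_k^Tx_\star. \tag{12}
$$

*If the step is null, then $\|g_k\|\le6\sqrt\delta\,\beta_k$.*

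*Proof.* We drop the index $k$ except on $x_k$. Optimality in (5) means that $-\Pi\nabla f(u)-\mu v\in\partial r(z)$. So for every $x$,

$$
\begin{aligned}
r(x)&\ge r(z)-(\Pi\nabla f(u)+\mu v)^T(x-u-v),\\
f(x)&=f(u)+\nabla f(u)^T(x-u)+D(x,u).
\end{aligned}
$$

Add these relations. Since $u\in W$, the vectors $p$ and $v$ are orthogonal to $W$, and $f(u)+r(z)\ge F(x_k)-\delta$, we obtain

$$
F(x)\ge F(x_k)-\delta+\mu\|v\|^2+g^Tx+D(x,u).
$$

Taking $x=x_\star$ gives (12). Taking $x=x_k$, which is orthogonal to $g$, gives

$$
D(x_k,u)+\mu\|v\|^2\le\delta. \tag{13}
$$

We now bound the two parts of $g=p-\mu v$. If $p\ne0$, then $q=p/\|p\|$ lies in $E$ and is orthogonal to $\nabla f(x_k)\in W$. Item 2 of Lemma A.1 and (13) give

$$
\|p\|=q^T(\nabla f(u)-\nabla f(x_k))\le\sqrt{2\delta}\,\beta .
$$

Suppose that the step is null and $\mu v\ne0$. Then $\hat F(z)=F(x_k)-\delta$. Also $F(z)>F(x_k)-\delta/2$, because $z\in V_{k+1}$. Therefore

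$$
\delta/2<F(z)-\hat F(z)=f(u+v)-f(u)=p^Tv+D(u+v,u). \tag{14}
$$

Assume for contradiction that $\beta\|v\|\le\sqrt\delta/4$. Since $\beta\ge M\sqrt{2\delta}$, we get $M\|v\|\le1$. Item 1 of Lemma A.1 and (13) give $\|B(u)v\|\le\beta\|v\|$. By item 3, the right side of (14) is then at most

$$
\sqrt{2\delta}\,\beta\|v\|+\beta^2\|v\|^2\le\big(\tfrac{\sqrt2}{4}+\tfrac1{16}\big)\delta<\delta/2,
$$

a contradiction. So $\beta\|v\|>\sqrt\delta/4$, and (13) gives $\mu\|v\|\le\delta/\|v\|\le4\sqrt\delta\,\beta$.

At every null step, therefore, $\|g\|\le(\sqrt2+4)\sqrt\delta\,\beta\le6\sqrt\delta\,\beta$. ∎

*Proof of Theorem 4.3.* Put $x_0=y$. The subspaces $V_k$ are nested and contain $y$, so $F(x_k)$ is nonincreasing. For $j<k$, the space $E_k$ is orthogonal to $W_k$, which contains $y$, $E_j$ and $H(y)E_j$. Hence the spaces $E_k$ are orthogonal to $y$ and to each other, and the spaces $B(y)E_k$ are also mutually orthogonal.

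*The certificate is valid.* If some $g_k=0$, then (12) gives $F(x_{K+1})-F_\star\le\delta=\Gamma$. Otherwise, (12) and Bessel's inequality give

$$
\big(F(x_{K+1})-F_\star-\delta\big)_+^2\sum_k\|g_k\|^{-2}\le\sum_k\frac{(g_k^Tx_\star)^2}{\|g_k\|^2}\le\operatorname{dist}(x_\star,\operatorname{span}\{y\})^2\le R^2 .
$$

So $F(x_{K+1})-F_\star\le\Gamma$. This is the only place where we use a property of $R$, which proves the last sentence of the theorem as well.

*The certificate is small.* We discard three sets of steps.

(a) *Steps that are not null.* Each lowers $F$ by at least $\delta/2=\gamma/(8s)$. There are at most $8s$ of them.

(b) *Steps with $\|B(y)P_k\|>\sigma_{2s}(B(y))$.* For each of them, choose a unit vector $q_k\in E_k$ that attains this norm. The $q_k$ are orthonormal and the $B(y)q_k$ are orthogonal. So $\|B(y)w\|>\sigma_{2s}(B(y))\|w\|$ for every nonzero $w$ in their span. By the Courant–Fischer theorem, there are fewer than $2s$ such steps.

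(c) *Steps with $\|(B(x_k)-B(y))P_k\|>LM\sqrt{2\gamma/s}$,* where $L=\lfloor\log_2K\rfloor+1$. For $j<k$ we have $x_j\in V_k$, so Lemmas A.1 and A.2 give

$$
\|B(x_j)-B(x_k)\|_F^2\le2M^2\big(F(x_j)-F(x_k)\big).
$$

Lemma A.4 with $\phi_k=2M^2F(x_k)$ gives $\sum_k\|(B(x_k)-B(y))P_k\|_F^2\le2L^2M^2\gamma$. So there are at most $s$ such steps.

Since $K=12s$, at least $s$ steps remain, and all of them are null. By Weyl's inequality and Theorem 4.1,

$$
\sigma_{2s}(B(y))\le\sigma_s(B(x_\star))+\sigma_{s+1}\big(B(y)-B(x_\star)\big)\le\sqrt{\lambda_s}+M\sqrt{2\gamma/s}.
$$

Because $L\ge4$, each remaining step satisfies

$$
\beta_k\le\sqrt{\lambda_s}+\big(1+L+\tfrac12\big)M\sqrt{2\gamma/s}\le\sqrt{\lambda_s}+2LM\sqrt{\gamma/s}.
$$

Lemma A.5 then gives $\|g_k\|\le3\sqrt{\gamma\lambda_s/s}+6LM\gamma/s$. Keeping only these steps in (7), we get

$$
\Gamma\le\frac\gamma{4s}+\frac R{\sqrt s}\Big(3\sqrt{\frac{\gamma\lambda_s}{s}}+\frac{6LM\gamma}{s}\Big).
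$$

Since $L\le\log_2(24s)$, this proves (10). ∎

### A.4 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* By Theorem 4.3, the inequality $F(y)-F_\star\le\gamma$ holds throughout Algorithm 2. So the output is an $\epsilon$-solution.

The first term of (10) is at most $\gamma/4$. If $s\ge24\,Q(\gamma)$, then $R\sqrt{\lambda_s}\le Q(\gamma)\sqrt\gamma$, and the second term is at most $\gamma/8$. The function $s^{3/2}/\log_2(24s)$ is increasing for $s\ge1$, and it exceeds $48MR$ at $s=C_1S$ for a large enough absolute constant $C_1$. So the third term is at most $\gamma/8$ when $s\ge C_1S$. A run therefore halves $\gamma$ whenever

$$
s\ge\bar s(\gamma):=\max\{24\,Q(\gamma),\,C_1S\}.
$$

The threshold $\bar s(\gamma)$ can only grow as $\gamma$ falls, so $s\le2\bar s(\gamma)$ at all times.

There are $J$ runs that halve $\gamma$. Counted backward from $i=0$, the $i$th of them has $\gamma>2^i\epsilon$, so it costs $O(Q(2^i\epsilon)+S)$ matvecs. The ranks of the other runs are distinct powers of two below the final rank, so their sum is less than the final rank. Adding the costs proves the theorem. ∎

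*Proof of Corollary 4.5.* Let $N(t)$ be the number of eigenvalues $\lambda_j>t$. Then $N(t)\le2d_{\rm eff}(t)$, and $Q(\gamma)\le1+N(t)+R\sqrt{t/\gamma}$ for every $t>0$.

For item 1, take $t=2^{i/2}\rho$ when $\gamma=2^i\epsilon$. The terms $R\sqrt{t/\gamma}$ sum to $O(R\sqrt{\rho/\epsilon})$. The sum $\sum_{i<J}N(2^{i/2}\rho)$ is at most $2J\,d_{\rm eff}(\rho)$. It is also at most

$$
\sum_{\lambda_j>\rho}\big\lceil2\log_2(\lambda_j/\rho)\big\rceil\le3\log_2\det(I+H_\star/\rho).
$$

For item 2, we have $Q(\gamma)\le1+(\Lambda R^2/\gamma)^{1/(2+\alpha)}$, and we sum a geometric series.

For item 3, strong convexity gives $\|y-x_\star\|\le\sqrt{2\gamma/\rho}$, so Theorem 4.3 allows the replacement. If $s\ge34+2d_{\rm eff}(\rho)$, then $\lambda_s\le\rho$, and the second term of (10) is at most $3\sqrt2\,\gamma/s\le\gamma/8$. Repeat the proof of Theorem 4.4 with $\bar s=\max\{34+2d_{\rm eff}(\rho),\,C_1S\}$. ∎

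### A.5 Proof of Theorem 5.1

Let $m\ge16$, and let $G\in\mathbb R^{m\times m}$ have independent standard normal entries. Let $b$ be the first coordinate vector and $z_\star=G^{-1}b$. We use three facts.

- $\mathbb P(\|G\|>3\sqrt m)\le e^{-m/2}$ (Davidson and Szarek, 2001).
- $\mathbb P(\sigma_m(G)\le t/\sqrt m)\le2.35\,t$ for all $t>0$ (Sankar, Spielman and Teng, 2006).
- $1/\|z_\star\|$ is the distance from the first row of $G$ to the span of the others, so it is distributed as $|N(0,1)|$.

By the first and third facts, the event

$$
\mathcal G=\{\|G\|\le3\sqrt m,\ \|z_\star\|\le16\}
$$

has probability at least $7/8$. Both lower bounds reduce to the following lemma.

**Lemma A.6.** *If an algorithm makes at most $m/4$ products with $G$ or $G^T$ and outputs $z$, then*

$$
\mathbb P\Big(\|Gz-b\|<\frac1{640\sqrt m}\Big)\le\frac18 .
$$

*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic. We append the product $Gz$ as a last query.

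*The revealed information.* We maintain subspaces $V$ and $U$ with $b\in U$ and $GV\subseteq U$. The action of $G$ on $V$ and of $G^T$ on $U$ is revealed, and it determines the answers to all queries so far. Initially $V=\{0\}$ and $U=\operatorname{span}\{b\}$. Write $N=\dim U^\perp$. After we remove its known component and normalize, each nontrivial query takes one of two forms.

- A *left query* is a unit vector $u\perp U$. We reveal $G^Tu$ and add $u$ to $U$.
- A *right query* is a unit vector $q\perp V$. We reveal $Gq$, let $w$ be its component in $U^\perp$, and also reveal $G^Tw$. We add $q$ to $V$ and $w$ to $U$.

Each revelation exposes one row or column of the block of $G$ from $V^\perp$ to $U^\perp$, in bases determined by the past. By rotation invariance and induction, this block is standard Gaussian given the past. In a left query, $G^Tu$ is therefore standard Gaussian in $V^\perp$. In a right query, $\|w\|^2\sim\chi^2_N$ and

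$$
G^Tw/\|w\|=\|w\|\,q+\xi,
$$

where $\xi$ is standard Gaussian in $(V+\operatorname{span}\{q\})^\perp$ and independent of $w$. At all times $\dim U\le m/4+2$, so $N-2\ge m/2$.

*An invariant.* Let $\zeta$ be the component of $z_\star$ in $V^\perp$. Since $b\in U$ and $GV\subseteq U$, we have $G\zeta\in U$. We construct a subspace $\mathcal L\subseteq V^\perp$ and a vector $h\in\mathcal L$, both determined by the past, such that almost surely

$$
\dim\mathcal L=N+1,\qquad\zeta\in\mathcal L,\qquad h^T\zeta=1. \tag{15}
$$

Initially, take $\mathcal L=\mathbb R^m$ and $h=G^Tb$, so that $\mathbb E\|h\|^2=m$. Primes will denote updated quantities.

In a left query, $u^TG\zeta=0$. Let $\mathcal L'=\mathcal L\cap(G^Tu)^\perp$, and let $h'$ be the projection of $h$ onto $\mathcal L'$. Then (15) persists and $\|h'\|\le\|h\|$.

In a right query, let $P=I-qq^T$, so that $\zeta'=P\zeta$. From $w^TG\zeta=0$ we get $\|w\|\,q^T\zeta+\xi^T\zeta'=0$. Hence

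$$
\zeta'\in\mathcal L':=P\big(\mathcal L\cap(\|w\|q+\xi)^\perp\big),\qquad
\Big(Ph-\frac{h^Tq}{\|w\|}\,\xi\Big)^T\zeta'=h^T\zeta=1 .
$$

The intersection has dimension $N$ almost surely. It does not contain $q$, so $P$ is injective on it and $\dim\mathcal L'=N=N'+1$. Let $h'$ be the projection onto $\mathcal L'$ of the vector in parentheses. Then (15) persists.

The space $\mathcal L'$ lies in $P\mathcal L$, which is determined by the past and has dimension at most $N+1$. Projecting onto $P\mathcal L$ instead of $\mathcal L'$ can only increase the norm. Since $\mathbb E\|w\|^{-2}=1/(N-2)$,

$$
\mathbb E\big[\|h'\|^2\mid\text{past}\big]\le\|Ph\|^2+(h^Tq)^2\,\frac{N+1}{N-2}\le\Big(1+\frac6m\Big)\|h\|^2 .
$$

After at most $m/4+1$ queries, we thus have $\mathbb E\|h\|^2\le m(1+6/m)^{m/4+1}\le8m$.

*Conclusion.* Given everything revealed, the block of $G$ from $\mathcal L$ to $U^\perp$ is an $N\times(N+1)$ standard Gaussian matrix. Its kernel is a uniformly random line in $\mathcal L$. This line is spanned by $\zeta$, because $G\zeta\in U$ and $\zeta\neq0$. Therefore

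$$
\mathbb E\|\zeta\|^{-2}=\mathbb E\Big(\frac{h^T\zeta}{\|\zeta\|}\Big)^2=\mathbb E\,\frac{\|h\|^2}{N+1}\le16 .
$$

By Markov's inequality, $\|\zeta\|\ge1/16$ with probability at least $15/16$. Also $\sigma_m(G)\ge1/(40\sqrt m)$ with probability at least $15/16$. Since $z\in V$, on both events we have

$$
\|Gz-b\|\ge\sigma_m(G)\,\|z-z_\star\|\ge\sigma_m(G)\,\|\zeta\|\ge\frac1{640\sqrt m}.\qquad∎
$$

*Proof of Theorem 5.1.* For each item we build a problem from $G$ with three properties. One matvec is simulated by one product with $G$ or $G^T$. On $\mathcal G$, the problem lies in the stated class. On $\mathcal G$, any $\epsilon$-solution yields a vector $z$ with $\|Gz-b\|<1/(640\sqrt m)$.

Suppose that an algorithm solves the class with $T\le m/4$ matvecs, and stop it after $T$ matvecs on every input. It then finds such a $z$ with probability at least $7/16$, which contradicts Lemma A.6. So $T>m/4$, and it remains to give the constructions.

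*Item 1.* Let $C_2=5\cdot10^4$ and $m=\lfloor(\bar Q-1)/C_2\rfloor$. If $C$ is large enough, then $m\ge16$. Put $\lambda=\epsilon\,(C_2m)^2/R^2$. Since $C_2m<\bar Q$, definition (3) gives $\lambda<\bar\lambda_{C_2m}\le\bar\lambda_m$. Take

$$
f(x)=\frac{\lambda}{18m}\Big\|Gx-\frac R{16}b\Big\|^2 .
$$

On $\mathcal G$, the Hessian is an $m\times m$ matrix of norm at most $\lambda$, so $\lambda_j\le\bar\lambda_j$ for all $j$. The point $Rz_\star/16$ is feasible, so $F_\star=0$. With $z=16x/R$,

$$
f(x)=\frac{C_2^2\,m\,\epsilon}{4608}\,\|Gz-b\|^2 .
$$

Thus $F(0)\le11\bar Q\epsilon$. An $\epsilon$-solution has $\|Gz-b\|^2\le4608/(C_2^2m)<1/(640^2m)$, as required.

*Item 2.* Let $m$ be the largest integer with

$$
\frac{MR}{43520\,m^{3/2}}\ge4\log(MR).
$$

If $C$ is large enough, then $m\ge16$ and $8m\le MR$. Let $G_i^T$ be the rows of $G$, and let $\eta=1/(640m)$. Use the $2m$ data points

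$$
a_i^{\pm}=\frac{M}{4\sqrt m}\big(\pm G_i,\ \mp b_i-\eta\big)\in\mathbb R^{m+1},\qquad i=1,\dots,m.
$$

On $\mathcal G$ they have norm at most $M$. The point $\bar x=\frac R{17}(z_\star,1)$ is feasible, and

$$
(a_i^\pm)^T\bar x=-\frac{MR}{43520\,m^{3/2}}\le-4\log(MR). \tag{16}
$$

Hence $F_\star\le8m\epsilon\,(MR)^{-4}\le\epsilon\,(MR)^{-3}$. Inequality (8) is unchanged when the loss is scaled, so $\lambda_1R^2\le M^2R^2F_\star\le\epsilon$ and $Q(\epsilon)=1$. Also $F(0)=8m\epsilon\log2\le MR\,\epsilon$. So the problem lies in the class.

An $\epsilon$-solution $x=(x',t)$ has $F(x)\le2\epsilon<4\epsilon\log2$, so $(a_i^\pm)^Tx<0$ for all $i$ and both signs. This says that $|G_i^Tx'-b_it|<\eta t$ for all $i$. Hence $t>0$, and $z=x'/t$ satisfies $\|Gz-b\|<\eta\sqrt m=1/(640\sqrt m)$, as required. ∎

The last step used only that $x$ separates the data. For $M=1$, equation (16) shows that the data have margin at least $1/(43520\,m^{3/2})$. This gives the $\Omega(\nu^{-2/3})$ bound for linear separation stated in Section 5.
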